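# Sharp thresholds for the almost sure concentration of approximate Bayesian computation based on sample means

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Nguyen, Nguyen, Arbel and Forbes showed that approximate Bayesian computation (ABC) with a small fixed threshold almost surely concentrates near the equivalence set of the generative parameter. We ask how quickly the threshold may be sent to zero, for compactly supported monotone kernels and discrepancies between sample means. Their assumptions alone support no universal choice. For every sequence of thresholds decreasing to zero, their finitely unidentifiable example, with a suitable integrable noise density, has a pseudo-posterior that almost surely collapses onto a wrong point along a subsequence. We then determine exactly which nonincreasing thresholds $\epsilon_n\to0$ give almost sure concentration, at prior-almost every parameter, throughout two classes of models. For independent and identically distributed data with uniformly bounded central moments of order $p\in(1,2)$, the condition is $\liminf n^{p-1}\epsilon_n>0$. For bounded stationary ergodic data whose sample means have prior-averaged variance $O(n^{-r})$, with $r\in(0,1)$, it is $\sum_n n^{-1-r}/\epsilon_n<\infty$. Sufficiency holds in every dimension and needs neither identifiability nor a prior mass condition.

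*Some key words:* Almost sure convergence; Approximate Bayesian computation; Heavy tails; Long memory; Non-identifiable; Posterior inconsistency.

## 1. INTRODUCTION

Approximate Bayesian computation replaces the likelihood of a parameter by a measure of how often its simulations fall close to the data; see Sisson et al. (2018) for an overview. Closeness is governed by a threshold, which in general must shrink with the sample size if the method is to be consistent. This article determines how fast it can shrink without losing almost sure convergence.

We use the setting of Nguyen et al. (2023). A parameter $\theta\in\mathbb T\subset\mathbb R^q$ has prior $\Pi$ and measurably indexes the law $\mathrm P_\theta$ of a sequence $(Y_i)_{i\in\mathbb N}$ in $\mathbb R^d$. A *model* consists of this family together with the prior. The symbols $\mathrm P$ and $\mathrm E$ refer to the joint law of $\theta$ and $(Y_i)$. The data $(X_i)$ are drawn from $\mathrm P_{\theta_0}$, independently of the simulations.

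The discrepancy is the Euclidean distance $\|\bar X_n-\bar Y_n\|$ between sample means. Averages of a summary function $f$ are included, on replacing $Y_i$ by $f(Y_i)$. Given a kernel $K$ and a threshold $\epsilon>0$, the *pseudo-posterior measure* is

$$
\Pi_{\epsilon,n}(\mathbb A)=\left.\frac{\mathrm E\{K(\|\bar Y_n-x\|/\epsilon)\,[\![\theta\in\mathbb A]\!]\}}{\mathrm E\{K(\|\bar Y_n-x\|/\epsilon)\}}\right|_{x=\bar X_n},\tag{1}
$$

where $[\![\cdot]\!]$ is the indicator of a statement. When $\bar Y_n\to b(\theta)$ under $\mathrm P_\theta$, we write

$$
D_\infty(\theta_0,\theta)=\|b(\theta_0)-b(\theta)\|,\qquad \Theta_0=\{\theta:D_\infty(\theta_0,\theta)=0\}.
$$

Limits of ABC posteriors for fixed $\epsilon$ have been obtained by Jiang et al. (2018), Miller & Dunson (2019) and Legramanti et al. (2025). Vanishing thresholds are treated, in probability, by Frazier et al. (2018), Li & Fearnhead (2018), Bernton et al. (2019), Legramanti et al. (2025) and Nguyen (2026).

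Our starting point is Theorem 2 of Nguyen et al. (2023); see also Nguyen et al. (2025). All numbering below refers to the 2023 preprint. Under their assumptions A1–A3 and B1–B4, which involve no rates of convergence, and with a positive limiting normalizer, every $\lambda$-neighbourhood of $\Theta_0$ almost surely receives mass tending to one for some fixed $\epsilon>0$. They call this *nearly posterior consistency*, and point out that true consistency would require a threshold that decreases with $n$.

Throughout, $(\epsilon_n)$ is a positive nonincreasing sequence with limit zero. We call it *strongly consistent* for a model if, for $\Pi$-almost every $\theta_0$ and every $\eta>0$,

$$
\Pi_{\epsilon_n,n}\{\theta:D_\infty(\theta_0,\theta)>\eta\}\xrightarrow[n\to\infty]{\text{a.s.}}0 .
$$

Section 2 gives a series condition for strong consistency. Section 3 shows that the condition is exact in two classes of models. Section 4 returns to the examples of Nguyen et al. (2023) and shows that their assumptions do not make any prescribed sequence strongly consistent. Proofs are in the Appendix.

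## 2. CONCENTRATION OF MASS WITH VANISHING THRESHOLDS

Put $\xi_i=Y_i-b(\theta)$ and $\Delta_n=\|\bar Y_n-b(\theta)\|$. We use the following assumptions.

**C1** For each $\theta$, $\bar Y_n\to b(\theta)\in\mathbb R^d$, $\mathrm P_\theta$-almost surely.

**C2** There is an $M<\infty$ such that $\mathrm E_\theta(\|\xi_{n+1}\|\mid Y_1,\dots,Y_n)\le M$ almost surely, for all $\theta$ and $n$.

**C3** The kernel $K:[0,\infty)\to[0,1]$ is nonincreasing and right-continuous, with $K(0)=1$ and $K(1)=0$.

We measure the deviations of the simulator by

$$
u_n(\eta)=\mathrm E\{\Delta_n[\![\Delta_n>\eta]\!]\}+\mathrm E\{\|\xi_{n+1}\|\,[\![\|\xi_{n+1}\|>n\eta]\!]\}.
$$

THEOREM 1. *Assume C1–C3, and suppose that*

$$
\sum_{n=1}^\infty\frac{u_n(\eta)}{n\,\epsilon_n}<\infty\quad\text{for every }\eta>0.\tag{2}
$$

*Then, for $\Pi$-almost every $\theta_0$, the measures (1) are almost surely well defined and, for every $\eta>0$,*

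$$
\sup_{\epsilon_n\le\epsilon\le1}\Pi_{\epsilon,n}\{\theta:D_\infty(\theta_0,\theta)>\epsilon+\eta\}\xrightarrow[n\to\infty]{\text{a.s.}}0.\tag{3}
$$

*In particular, $(\epsilon_n)$ is strongly consistent.*

Assumption C1 plays the role of A1 in Nguyen et al. (2023). Assumption C2 holds for uniformly bounded data under any form of dependence. It also holds for independent and identically distributed (IID) data with uniformly bounded mean absolute deviations. Assumption C3 admits the accept/reject, triangular, Epanechnikov and triweight kernels.

The supremum in (3) covers every data-dependent threshold that tends to zero and is eventually at least $\epsilon_n$. If small values of $D_\infty(\theta_0,\theta)$ force $\theta$ to be close to $\Theta_0$, which is their assumption B2, then every $\lambda$-neighbourhood of $\Theta_0$ receives mass tending to one.

COROLLARY 1. *Assume C1 and C3. Conclusion (3) holds for $\Pi$-almost every $\theta_0$ in each of the following cases:*

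*(i) the $Y_i$ are bounded by a constant not depending on $\theta$, $\mathrm E(\Delta_n^2)=O(v_n)$, and $\sum_n v_n/(n\epsilon_n)<\infty$;*

*(ii) the $Y_i$ are IID given $\theta$, $\sup_\theta\mathrm E_\theta\|\xi_1\|^p<\infty$ for some $p\in(1,2)$, and $\liminf_n n^{p-1}\epsilon_n>0$.*

These thresholds can lie far below the sampling error of the summary. With variance of order $n^{-r}$, the standard deviation has order $n^{-r/2}$, whereas part (i) permits $\epsilon_n=n^{-r}(\log n)^2$ for large $n$.

*Remark 1.* Conditions C2 and (2) are needed only for almost sure convergence. Under C1 and C3 alone, $\Pi_{\epsilon_n,n}\{D_\infty>\eta\}\to0$ in probability under the joint law of $\theta_0\sim\Pi$ and the data. This is shown after the proof of Theorem 1. The failures described next are therefore invisible to that mode of convergence.

## 3. ESCAPE OF MASS

We use two parameter spaces, each with the uniform prior:

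$$
\begin{aligned}
d=1:&\quad \mathbb T=(-1,0)\cup(1,2), && b(\theta)=\max(\theta_1,0);\\
d=2:&\quad \mathbb T=\{(-1,0)\cup(1,2)\}\times(0,1), && b(\theta)=(\max(\theta_1,0),\theta_2).
\end{aligned}\tag{4}
$$

Here $\theta_1=\theta$ when $d=1$. Let $\mathbb T^+=\{\theta_1>0\}$ and $\mathbb T^-=\{\theta_1<0\}$. The discrepancy identifies every point of $\mathbb T^+$, but it does not identify $\theta_1$ on $\mathbb T^-$. Also, $D_\infty(\theta_0,\theta)>1$ whenever $\theta_0\in\mathbb T^+$ and $\theta\in\mathbb T^-$.

We say that *mass escapes below $(\epsilon_n)$* if, for every $\theta_0\in\mathbb T^+$ and every kernel satisfying C3,

$$
\limsup_{n\to\infty}\ \inf_{0<\epsilon\le\epsilon_n}\Pi_{\epsilon,n}(\mathbb T^-)=1\quad\text{almost surely}.\tag{5}
$$

Because of the infimum, (5) defeats every rule, deterministic or not, whose threshold is eventually at most $\epsilon_n$.

THEOREM 2. *In each of the following cases there is a model of form (4), satisfying C1 and C2 and having Lebesgue densities, in which mass escapes below $(\epsilon_n)$.*

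*(i) Let $(v_n)$ be positive and regularly varying with index $-r$, where $r\in(0,1)$, and let $\sum_n v_n/(n\epsilon_n)=\infty$. The model has $d=2$, is uniformly bounded, is stationary and finitely dependent for each $\theta$, and satisfies $\mathrm E(\Delta_n^2)=O(v_n)$.*

*(ii) Let $p\in(1,2)$ and $\liminf_n n^{p-1}\epsilon_n=0$. The model has $d=1$, is IID for each $\theta$, and satisfies $\sup_\theta\mathrm E_\theta|\xi_1|^p<\infty$.*

*(iii) Let $(\epsilon_n)$ be arbitrary. The model has $d=1$, is uniformly bounded, and is stationary and finitely dependent for each $\theta$.*

These models meet all hypotheses of Nguyen et al. (2023, Thm. 2) at each $\theta_0\in\mathbb T^+$. Indeed, C1 gives A1, and C3 gives A2 and B4. We have $\Theta_0=\{\theta_0\}$, and $D_\infty(\theta_0,\theta)=\|\theta-\theta_0\|$ whenever $D_\infty(\theta_0,\theta)<1$. This gives B1–B3 and a positive limiting normalizer. Finally, A3 holds because $K$ has at most countably many discontinuities and the level sets of $D_\infty(\theta_0,\cdot)$ are null. The only exception is the open set $\mathbb T^-$ when $d=1$, where the weight is constant.

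Combining Corollary 1 with Theorem 2 gives two exact criteria.

COROLLARY 2. *Fix a kernel satisfying C3.*

*(i) Let $(v_n)$ be positive and regularly varying with index in $(-1,0)$. Then $(\epsilon_n)$ is strongly consistent for all uniformly bounded stationary ergodic models, of all dimensions, with $\mathrm E(\Delta_n^2)=O(v_n)$, if and only if*

$$
\sum_{n=1}^\infty\frac{v_n}{n\,\epsilon_n}<\infty .
$$

*(ii) Let $p\in(1,2)$. Then $(\epsilon_n)$ is strongly consistent for all IID models with $\sup_\theta\mathrm E_\theta\|\xi_1\|^p<\infty$ if and only if*

$$
\liminf_{n\to\infty}n^{p-1}\epsilon_n>0 .
$$

For example, when $v_n=n^{-r}$, thresholds of order $n^{-r}(\log n)^a$ work throughout the first class exactly when $a>1$.

The mechanism is as follows. With small probability $\delta$, a simulation from $\mathbb T^-$ contains one burst of total size about $6N$. Its sample mean is then close to $6N/n$. As $n$ runs from $2N$ to $8N$, this narrow packet of prior predictive mass crosses the interval $(1,2)$ in steps of order $1/N$. It must therefore meet $\bar X_n$, however the data fluctuate. At that sample size it outweighs the legitimate simulations if $\delta$ is much larger than $\epsilon_n$.

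Conversely, while $n$ doubles, a bounded sample mean travels a bounded distance and so visits only $O(1/\epsilon)$ cells of diameter $\epsilon$. This is why (2) contains the first power of $\epsilon_n$ in every dimension.

## 4. ILLUSTRATIVE EXAMPLES

Sections 4.1 and 4.2 of Nguyen et al. (2023) consider normal observations with means $\theta$ and $\theta^2$, under the prior $\mathrm N(0,1)$. Their Remark 4 notes that the noise law may be changed. For any centred integrable noise, both models are nearly consistent. Vanishing thresholds separate them.

### 4.1. *Identifiable location model*

PROPOSITION 1. *Assume C3. Let $\theta\sim\mathrm N(0,1)$ and $Y_i=\theta+E_i$, where the $E_i$ are IID with mean zero and independent of $\theta$. For every $\theta_0\in\mathbb R$ and $\eta>0$,*

$$
\sup_{0<\epsilon\le1}\Pi_{\epsilon,n}\{\theta:|\theta-\theta_0|>\epsilon+\eta\}\xrightarrow[n\to\infty]{\text{a.s.}}0 .
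$$

Thus every vanishing threshold works in this model.

### 4.2. *Finitely unidentifiable location model*

THEOREM 3. *Assume C3, and let $(\epsilon_n)$ be arbitrary. There is a symmetric, positive, infinitely differentiable density with finite first moment for which the following holds. Let $\theta\sim\mathrm N(0,1)$ and $Y_i=\theta^2+E_i$, where the $E_i$ are IID with this density and independent of $\theta$. For every $\theta_0\ne0$, there are almost surely sample sizes $n_j\to\infty$ such that*

$$
\sup_{0<\epsilon\le\epsilon_{n_j}}\Pi_{\epsilon,n_j}\{\theta:|\theta|\ge\lambda\}\longrightarrow0\quad\text{for every }\lambda>0 .
$$

Here $\Theta_0=\{-\theta_0,\theta_0\}$, yet along a subsequence the pseudo-posterior converges weakly to the point mass at zero. The difference from Section 4.1 comes from the fold of $\theta\mapsto\theta^2$. It makes the prior density of $b(\theta)$ unbounded at zero, which supplies the narrow packet described in Section 3.

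## 5. DISCUSSION

Theorems 2(iii) and 3 show that the fixed threshold in Nguyen et al. (2023, Thm. 2(iii)) cannot be replaced by a vanishing sequence chosen independently of the model. Corollary 2 states exactly how much decay a moment bound or a variance bound permits.

The closest quantitative result that we know is Frazier et al. (2018, Thm. 1). It assumes a deviation bound $\rho_n(u)$ for the summary and a prior mass of at least a multiple of $t^D$ for $\{D_\infty\le t\}$. It gives concentration in probability at radius $4\epsilon_n/3+\rho_n^{-1}(\epsilon_n^D/M)$, for large $M$. With the Chebyshev bound $\rho_n(u)=n^{-r}u^{-2}$, this radius vanishes only if $n^{r/D}\epsilon_n\to\infty$. For bounded data, Corollary 1 reaches $n^{-r}$ up to a logarithmic factor whatever the value of $D$, and does so almost surely. In exchange, we give no contraction rate, and we allow a prior null set of exceptions, as in Doob (1949).

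Smaller thresholds are covered by Frazier et al. (2018, Thm. 2) and Li & Fearnhead (2018) under central limit and local density assumptions, which we do not make. Bernton et al. (2019) and Legramanti et al. (2025) treat discrepancies between empirical measures by means of concentration inequalities and prior mass conditions. We are not aware of an earlier necessary and sufficient condition on vanishing thresholds for almost sure concentration.

Several of our tools are classical. Comparing masses of balls through a grid comes from the universal consistency theory of kernel regression (Devroye & Wagner, 1980; Spiegelman & Sacks, 1980). The stopping argument is that of the Lévy–Ottaviani inequality. Lemma 2 is a case of the moment version, due to Chow (1988), of the theorem of Baum & Katz (1965). Oscillation of exact posteriors is well known in infinite-dimensional problems (Diaconis & Freedman, 1986). The new ingredients are the moving packet and the matching bound through the length of the path of sample means.

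Our results concern the ideal pseudo-posterior (1), sample means and compactly supported kernels. The counterexamples depend on $(\epsilon_n)$, so they do not exclude thresholds tailored to a given model. Necessity in Corollary 2(i) uses two-dimensional summaries, and we do not claim that the same series is exact when $d=1$.

## APPENDIX

### *Technical results*

We write $B(x,\rho)$ for the open Euclidean ball, $\mathrm{Leb}$ for Lebesgue measure, and $\mu_n$ for the law of $\bar Y_n$ under $\mathrm P$.

LEMMA 1. *Assume C3. Let $H$ be an event and $\beta>0$. Suppose that, on $B(x,\sigma)$, we have $\mathrm P(H,\bar Y_n\in\cdot)\le\alpha\,\mathrm{Leb}$ and $\mu_n\ge\beta\,\mathrm{Leb}$. Then, for all $0<\epsilon\le\sigma$,*

$$
\frac{\mathrm E\{K(\|\bar Y_n-x\|/\epsilon)[\![H]\!]\}}{\mathrm E\{K(\|\bar Y_n-x\|/\epsilon)\}}\le\frac\alpha\beta .
$$

*Proof.* The weight vanishes outside $B(x,\sigma)$. Compare both expectations with $\int K(\|y-x\|/\epsilon)\,\mathrm dy$, which is positive and finite. $\square$

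LEMMA 2. *Suppose that, given $\theta$, the $\xi_i$ are IID with mean zero, and that $\mathrm E\|\xi_1\|^p<\infty$ for some $p\in(1,2)$. Then $\sum_n n^{p-2}u_n(\eta)<\infty$ for every $\eta>0$.*

*Proof.* Write $\bar Y_n-b(\theta)=U+U'$, where $U$ and $U'$ are the averages of $\xi_i[\![\|\xi_i\|\le n]\!]$ and $\xi_i[\![\|\xi_i\|>n]\!]$, each centred conditionally on $\theta$. Considering which of $\|U\|$ and $\|U'\|$ is larger gives

$$
\Delta_n[\![\Delta_n>\eta]\!]\le4\|U\|^2/\eta+2\|U'\|.
$$

With $R=\|\xi_1\|$, it follows that

$$
u_n(\eta)\le\frac4{n\eta}\mathrm E\{R^2[\![R\le n]\!]\}+4\,\mathrm E\{R[\![R>n]\!]\}+\mathrm E\{R[\![R>n\eta]\!]\}.
$$

For $t>0$, we have $\sum_{n\ge t}n^{p-3}\le C_pt^{p-2}$ and $\sum_{n<t}n^{p-2}\le C_pt^{p-1}$. By Tonelli's theorem, the series is at most a constant multiple of $\mathrm E(R^p)$. $\square$

### *Proofs of main results*

#### *Proof of Theorem 1*

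Fix $\eta,\gamma\in(0,1)$. Choose $t_0\in(0,1)$ with $K(t_0)>0$, and put

$$
\kappa=\frac1{8(M+1)},\qquad \nu_n=\mathrm P(\Delta_n>\eta,\ \bar Y_n\in\cdot).
$$

Constants $C$ depend only on $d$, $M$ and $\eta$. Steps 1–3 show that, $\mathrm P$-almost surely, for all large $n$,

$$
\nu_n\{B(\bar Y_n,\rho)\}\le\gamma\,\mu_n\{B(\bar Y_n,\rho)\}\quad\text{for all }\rho\in[t_0\epsilon_n,1].\tag{6}
$$

For each $h\in\{1,1/2,1/4,\dots\}$, partition $\mathbb R^d$ into a grid of cubes $Q$ of diameter $h/4$. Let $Q^+$ and $Q^*$ be the closed neighbourhoods of $Q$ of radii $h/4$ and $2h$. Then

$$
Q^+\subset B(x,\rho)\subset Q^*\qquad(x\in Q,\ h\le\rho<2h).\tag{7}
$$

The set $\{n:t_0\epsilon_n<2h\}$ is a half-line of integers. Partition it into consecutive blocks $J=\{m,\dots,m+\lfloor\kappa hm\rfloor\}$. Each block satisfies $|J|\ge\kappa hn/2$ for all $n\in J$. For a given $h$ and $J$, define

$$
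A_Q=\max_{n\in J}\nu_n(Q^*),\qquad T_Q=\{n\in J:\gamma\mu_n(Q^+)<A_Q\}.
$$

Let $F(h,J)$ be the event that $\bar Y_n\in Q$ and $\Delta_n\le1$ for some cube $Q$ and some $n\in T_Q$.

*Step 1: a stopping argument.* Fix $Q$ with $T_Q\neq\emptyset$, and let $n^*=\max T_Q$. Let $\tau$ be the first $n\in T_Q$ with $\bar Y_n\in Q$ and $\Delta_n\le1$, with $\tau=\infty$ if there is none. This is a stopping time for the filtration $\sigma(\theta,Y_1,\dots,Y_n)$. On $\{\tau<\infty\}$,

$$
\|\bar Y_{n^*}-\bar Y_\tau\|\le\frac1{n^*}\sum_{i=\tau+1}^{n^*}(\|\xi_i\|+\Delta_\tau).
$$

By C2, the conditional mean of the right-hand side at time $\tau$ is at most $\kappa h(M+1)=h/8$. Markov's inequality then gives $\bar Y_{n^*}\in Q^+$ with conditional probability at least $1/2$. Hence $\mathrm P(\tau<\infty)\le2\mu_{n^*}(Q^+)\le2A_Q/\gamma$, and

$$
\mathrm P\{F(h,J)\}\le\frac2\gamma\sum_QA_Q.\tag{8}
$$

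*Step 2: the length of a deviating path.* Define $\Phi(0)=0$ and

$$
\Phi(z)=\min\{\|z\|,(2\|z\|-\eta)_+\}\,\frac z{\|z\|}\qquad(z\ne0).
$$

This map is 2-Lipschitz, vanishes for $\|z\|\le\eta/2$, and is the identity for $\|z\|\ge\eta$. Put

$$
W_n=\Phi\{\bar Y_n-b(\theta)\},\qquad L=\sum_{n\in J}\|W_{n+1}-W_n\|,\qquad H=\Big\{\max_{n\in J}\Delta_n>\eta\Big\}.
$$

The points $\{\bar Y_n:n\in J,\ \Delta_n>\eta\}$ lie on the polygonal path through $(b(\theta)+W_n)_{n\in J}$, whose length is at most $L$. They can therefore be covered by at most $[\![H]\!]+L/h$ closed balls of radius $h$. Each such ball meets at most $C$ of the sets $Q^*$. Since $A_Q$ is at most the probability that one of these points lies in $Q^*$,

$$
\sum_QA_Q\le C\{\mathrm P(H)+\mathrm E(L)/h\}.\tag{9}
$$

For each $n\in J$ we have $[\![H]\!]\le[\![\Delta_n>\eta/2]\!]+L/\eta$. Indeed, if $H$ occurs and $\Delta_n\le\eta/2$, then $(W_k)_{k\in J}$ contains both zero and a point of norm greater than $\eta$. Taking expectations and averaging over $n\in J$ gives

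$$
\mathrm P(H)\le\frac Ch\sum_{n\in J}\frac{u_n(\eta/4)}n+\frac{\mathrm E(L)}\eta.\tag{10}
$$

To bound $\mathrm E(L)$, note that

$$
\|\bar Y_{n+1}-\bar Y_n\|\le\frac{\|\xi_{n+1}\|+\Delta_n}n,\qquad \Delta_{n+1}\le\Delta_n+\frac{\|\xi_{n+1}\|}n.
$$

Thus $W_{n+1}=W_n=0$ unless either $\Delta_n>\eta/4$, or $\Delta_n\le\eta/4$ and $\|\xi_{n+1}\|>n\eta/4$. In the second case $\Delta_n\le\|\xi_{n+1}\|$. Using C2 in the first case, we obtain

$$
\begin{aligned}
n\,\mathrm E\|W_{n+1}-W_n\|&\le2\,\mathrm E\{(M+\Delta_n)[\![\Delta_n>\eta/4]\!]\}+4\,\mathrm E\{\|\xi_{n+1}\|[\![\|\xi_{n+1}\|>n\eta/4]\!]\}\\
&\le C\,u_n(\eta/4).
\end{aligned}
$$

Together with (8)–(10) and $h\le1$, this yields

$$
\mathrm P\{F(h,J)\}\le\frac C{\gamma h}\sum_{n\in J}\frac{u_n(\eta/4)}n .
$$

*Step 3: summation.* The sum of $1/h$ over dyadic $h>t_0\epsilon_n/2$ is at most $4/(t_0\epsilon_n)$. Therefore, by (2),

$$
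\sum_h\sum_J\mathrm P\{F(h,J)\}\le\frac C{\gamma t_0}\sum_n\frac{u_n(\eta/4)}{n\epsilon_n}<\infty .
$$

Almost surely, only finitely many of the events $F(h,J)$ occur, and each involves finitely many $n$. Also $\Delta_n\le1$ eventually, by C1.

Now take $n$ large and $\rho\in[t_0\epsilon_n,1]$. Choose $h$ with $h\le\rho<2h$, the block $J$ containing $n$, and the cube $Q$ containing $\bar Y_n$. Then $n\notin T_Q$, so $\nu_n(Q^*)\le A_Q\le\gamma\mu_n(Q^+)$. By (7), this proves (6).

*Step 4: the pseudo-posterior.* The measures $\mu_n$ and $\nu_n$ are deterministic. By Fubini's theorem, for $\Pi$-almost every $\theta_0$, statement (6) almost surely holds for all large $n$ with $\bar X_n$ in place of $\bar Y_n$. This is so simultaneously for all rational $\eta,\gamma\in(0,1)$. In the same sense, $\bar X_n$ belongs to the support of $\mu_n$ for every $n$. Hence the denominator $\mathcal C$ in (1) is positive for every $\epsilon>0$.

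By C3, for each $s\in(0,1)$ we have $\{K>s\}=[0,t(s))$ for some $t(s)\in(0,1]$. For $x=\bar X_n$, large $n$ and $\epsilon\in[\epsilon_n,1]$,

$$
\begin{aligned}
\int K(\|y-x\|/\epsilon)\,\nu_n(\mathrm dy)&=\int_0^1\nu_n\{B(x,t(s)\epsilon)\}\,\mathrm ds\\
&\le\gamma\int_0^1\mu_n\{B(x,\max\{t(s),t_0\}\epsilon)\}\,\mathrm ds\\
&\le\gamma\{1+1/K(t_0)\}\,\mathcal C .
\end{aligned}\tag{11}
$$

Eventually $\|\bar X_n-b(\theta_0)\|\le\eta$. A simulation with positive weight and $D_\infty(\theta_0,\theta)>\epsilon+2\eta$ must then have $\Delta_n>\eta$. Hence

$$
\Pi_{\epsilon,n}\{D_\infty>\epsilon+2\eta\}\le\gamma\{1+1/K(t_0)\},
$$

uniformly over $\epsilon\in[\epsilon_n,1]$. As $\eta$ and $\gamma$ are arbitrary, (3) follows. $\square$

*Proof of Remark 1.* Fix $n$ and $h$. Since $Q\subset Q^+$, the cubes with $\gamma\mu_n(Q^+)<\nu_n(Q^*)$ have total $\mu_n$-mass at most

$$
\gamma^{-1}\sum_Q\nu_n(Q^*)\le C\gamma^{-1}\mathrm P(\Delta_n>\eta).
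$$

This tends to zero by C1. For $\epsilon=\epsilon_n$, inequality (11) uses (6) only for $\rho\in[t_0\epsilon_n,\epsilon_n]$, which involves a bounded number of values of $h$. The conclusion of Step 4 at $\epsilon=\epsilon_n$ therefore holds with probability tending to one. $\square$

#### *Proof of Corollary 1*

Assumption C2 holds in both cases. In case (i), the second term of $u_n(\eta)$ is eventually zero, and the first is at most $\mathrm E(\Delta_n^2)/\eta$. In case (ii), $1/(n\epsilon_n)=O(n^{p-2})$, and Lemma 2 applies. Thus (2) holds in each case. $\square$

#### *Proof of Theorem 2*

*Step 1: the construction.* Let $j$ range over an infinite set of positive integers. Take integers $N_j\to\infty$ and positive numbers $\ell_j$ and $q_j$, and put $\sigma_j=\max(\epsilon_{N_j},1/N_j)$. Suppose that

$$
\sigma_j\le\frac1{64},\qquad q_j\le\frac1{18},\qquad\sum_j\ell_j\le1,\qquad\frac{\ell_jq_j}{\sigma_j}\to\infty.\tag{12}
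$$

Choose disjoint open intervals $I_j\subset(-1,0)$ of lengths $\ell_j$. If $d=1$, put $\mathbb T_j=I_j$. If $d=2$, put $\mathbb T_j=I_j\times I_j'$, where the intervals $I_j'\subset(0,1)$ are such that every $t\in(0,1)$ satisfies

$$
[\,t-2\sigma_j-N_j^{-2/5},\ t+2\sigma_j+N_j^{-2/5}\,]\subset I_j'\quad\text{for infinitely many }j.\tag{13}
$$

These quantities are chosen in Steps 4 and 5.

Let $(E_i)$ be IID and uniform on $[-1,1]^d$. Outside $\bigcup_j\mathbb T_j$, and in particular on $\mathbb T^+$, set $Y_i=b(\theta)+E_i$.

For $\theta\in\mathbb T_j$, we drop the subscript $j$. Let $(V_i)_{i\in\mathbb Z}$ be IID, symmetric and independent of $(E_i)$. Each $V_i$ is nonzero with probability $q/N$, in which case $|V_i|$ is uniform on $[6,6+64\sigma]\subset[6,7]$. With $e_1$ the first coordinate vector, set

$$
Y_i=b(\theta)+G_ie_1+\sigma E_i,
$$

where $G_i$ takes one of two forms:

$$
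G_i=NV_i\quad\text{(independent version)},\qquad G_i=\psi\Big(\sum_{k=0}^{N-1}V_{i-k}\Big)\quad\text{(bounded version)}.
$$

Here $\psi(t)=\max\{-7,\min(t,7)\}$.

In both versions, $(Y_i)$ is stationary and finitely dependent, and it has mean $b(\theta)$ by symmetry. This gives C1. The uniform noise gives Lebesgue densities. Assumption C2 holds because $\mathrm E_\theta|NV_i|\le7q$ in the first version and $|G_i|\le7$ in the second.

Let $H$ be the event that exactly one of $V_{2-N},\dots,V_{8N}$ is nonzero, that its index lies in $\{1,\dots,N\}$, and that its value $V$ is positive. Then

$$
\mathrm P_\theta(H)=\frac q2\Big(1-\frac qN\Big)^{9N-2}\ge\frac q2(1-9q)\ge\frac q4 .
$$

In both versions, on $H$,

$$
\bar Y_n=b(\theta)+\frac{NV}ne_1+\sigma\bar E_n\qquad(2N\le n\le8N).\tag{14}
$$

Given $H$, the variable $NV/n$ is uniform and independent of $\bar E_n$. Its density is at least $1/(32\sigma)$ on $[6N/n,\ 6N/n+8\sigma]$.

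*Step 2: the packet meets the data.* Fix $\theta_0\in\mathbb T^+$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely $\|\bar X_n-\theta_0\|\le n^{-2/5}$ for all large $n$. Fix such a data sequence and take $j$ large. If $d=2$, also require $j$ to satisfy (13) with $t=\theta_{02}$.

Put $g_n=\bar X_{n,1}-6N/n$, where $\bar X_{n,1}$ is the first coordinate of $\bar X_n$. Since $\theta_{01}\in(1,2)$, we have $g_{2N}<0$ and $g_{8N}>1/8>2\sigma$. For $n\ge2N$,

$$
|g_{n+1}-g_n|\le\frac2{n+1}+\frac{6N}{n(n+1)}\le\frac3N\le3\sigma .
$$

Hence some $n\in[2N,8N]$ satisfies $g_n\in[2\sigma,5\sigma]$.

*Step 3: the packet dominates.* Fix this $n$, and let $y\in B(\bar X_n,\sigma)$. For every value of $\bar E_n\in[-1,1]^d$,

$$
y_1-\sigma\bar E_{n,1}\in[6N/n,\ 6N/n+7\sigma].
$$

When $d=2$, condition (13) also gives $y_2-\sigma\bar E_{n,2}\in I_j'$.

The prior density is $1/2$. In (14), condition on $\bar E_n$ and integrate over $V$ and $\theta\in\mathbb T_j$. This gives

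$$
\mu_n\ge\frac\ell2\cdot\frac q4\cdot\frac1{32\sigma}\,\mathrm{Leb}\quad\text{on }B(\bar X_n,\sigma).
$$

On $\mathbb T^+$ we have $\bar Y_n=\theta+\bar E_n$, so $\mathrm P(\theta\in\mathbb T^+,\bar Y_n\in\cdot)\le\mathrm{Leb}/2$. Since $\epsilon_n\le\sigma$, Lemma 1 gives

$$
\sup_{0<\epsilon\le\epsilon_n}\Pi_{\epsilon,n}(\mathbb T^+)\le\frac{128\,\sigma_j}{\ell_jq_j}.
$$

By (12), the right-hand side tends to zero. This proves (5).

*Step 4: parts (ii) and (iii).* Take $d=1$, and set $p=1$ in part (iii). In both parts,

$$
\liminf_{N\to\infty}N^{p-1}\max(\epsilon_N,1/N)=0.
$$

Choose increasing $N_j$ with $N_j^{p-1}\sigma_j\le4^{-j}/64$, and put $\ell_j=2^{-j}$ and $q_j=N_j^{1-p}/18$. Then (12) holds. The bounded version proves (iii). The independent version proves (ii), because for $\theta\in\mathbb T_j$,

$$
\mathrm E_\theta|N_jV_i|^p\le\frac{q_j}{N_j}(7N_j)^p=\frac{7^p}{18}.
$$

*Step 5: part (i).* Fix $0<r'<r<r''<1$. Potter's bounds (Bingham et al., 1987, Thm. 1.5.6) provide a constant $C$ such that

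$$
v_m\le Cv_n(n/m)^{r'}\quad(m\ge n),\qquad v_m\le Cv_n(n/m)^{r''}\quad(m\le n).\tag{15}
$$

Use the bounded version with $d=2$, $N_j=2^j$ and $q_j=1/18$, and write $\delta_j=v_{2^j}$. The sequence $\delta_j$ decays at least geometrically, and $2^j\delta_j\to\infty$.

Grouping the divergent series over $2^{j-1}<n\le2^j$ gives $\sum_j\delta_j/\epsilon_{2^j}=\infty$. Put $z_j=\min(1,\delta_j/\sigma_j)$. For large $j$ we have $z_j=\min(1,\delta_j/\epsilon_{2^j})$, so $\sum_jz_j=\infty$.

Retain only those $j$ with $\sigma_j\le\delta_j^{2/3}$. The discarded terms satisfy $z_j\le\delta_j^{1/3}$, so the retained series still diverges. With all sums now taken over retained indices, define

$$
Z_j=\sum_{i\le j}z_i,\qquad a_j=\frac{z_j}{Z_j},\qquad\ell_j=Z_j\sigma_j .
$$

Then $Z_j\to\infty$, $Z_j\le j$ and $a_j\to0$. Moreover $\sum_ja_j=\infty$, since $\sum_{i<k\le j}a_k\ge1-Z_i/Z_j$ for all $i<j$. We also have $\ell_j\le j\delta_j^{2/3}$, which is summable, and $\ell_jq_j/\sigma_j=Z_j/18$. Thus (12) holds once finitely many initial indices are omitted from the construction.

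Let $c_j$ be the fractional part of $\sum_{i\le j}a_i/2$, and put $I_j'=(0,1)\cap[c_j-a_j,c_j+a_j]$. These partial sums diverge and their increments tend to zero. Hence each $t\in(0,1)$ satisfies $|t-c_j|\le a_j/2$ infinitely often. For large $j$ we have $a_j\ge\delta_j^{1/3}/j$ and $\delta_j\ge2^{-j}$, so

$$
\frac{2\sigma_j+N_j^{-2/5}}{a_j}\le2j\delta_j^{1/3}+j\,2^{-j/15}\to0 .
$$

This proves (13).

It remains to bound the variance. For $\theta\in\mathbb T_j$, we have $\mathrm E_\theta(G_i^2)\le49$, and $G_i$ and $G_k$ are independent when $|i-k|\ge N_j$. Therefore $\mathrm E_\theta(\bar G_n^2)\le49\min(1,2N_j/n)$. Also $\Pi(\mathbb T_j)\le\ell_ja_j=\sigma_jz_j\le\delta_j$. Consequently,

$$
\mathrm E(\Delta_n^2)\le\frac1n+49\sum_jv_{2^j}\min\Big(1,\frac{2^{j+1}}n\Big)=O(v_n).
$$

The last step splits the sum at $2^j=n$ and applies (15) to obtain two geometric series. $\square$

#### *Proof of Proposition 1*

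Let $\phi$ be the standard normal density. We may assume that $\eta\le1$. The density of $\mu_n$ at $y$ is $\mathrm E\phi(y-\bar E_n)$. For $|y-\theta_0|\le2$ and large $n$, this is at least $\phi(|\theta_0|+3)/2$.

Let $H=\{|\bar E_n|>\eta/2\}$. The measure $\mathrm P(H,\bar Y_n\in\cdot)$ has density at most $\mathrm P(H)$, which tends to zero.

Almost surely, $|\bar X_n-\theta_0|\le\eta/2$ eventually. Every simulation with positive weight and $|\theta-\theta_0|>\epsilon+\eta$ then belongs to $H$. Lemma 1, with $x=\bar X_n$ and $\sigma=1$, completes the proof. $\square$

#### *Proof of Theorem 3*

*Step 1: the noise.* Put $N_0=1$. Choose integers $N_j$ recursively, so large that

$$
\sigma_j:=\max(\epsilon_{N_j},N_j^{-1/4})\le16^{-j},\qquad N_j\ge j^2N_{j-1},\qquad j+\sum_{1\le k<j}(k+1)N_k\le N_j^{1/8}.
$$

Let the variables $\zeta_i$ and $V_i^{(j)}$, for $i,j\ge1$, be mutually independent, with $\zeta_i\sim\mathrm N(0,1)$. Each $V_i^{(j)}$ is symmetric and is nonzero with probability $2^{-j}/N_j$. In that case its modulus is uniform on $[j,j+8j^2\sigma_j]\subset[j,j+1]$, and we call it a *jump of level $j$*. Define

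$$
E_i=\zeta_i+\sum_{j\ge1}N_jV_i^{(j)}.
$$

The series converges absolutely, almost surely and in $L_1$, since $\sum_j(j+1)2^{-j}<\infty$. Thus $E_i$ is symmetric and integrable. Its normal component makes its density positive and infinitely differentiable.

From now on, $j$ is large, $N=N_j$ and $\sigma=\sigma_j$. Among the first $j^2N$ observations, the probability of a jump of level $j$ is at most $j^22^{-j}$. The probability of a jump of a higher level is at most $\sum_{k>j}j^2N2^{-k}/N_k\le2^{-j}$.

*Step 2: the packet.* Fix $n\in[N,j^2N]$. The variables $E_i'=\zeta_i+\sum_{k<j}N_kV_i^{(k)}$ are centred, with variance at most $2N^{1/4}$. Chebyshev's inequality gives $\mathrm P(|\bar E_n'|>\sigma)\le2N^{-1/4}$.

Let $H$ be the intersection of the following four independent events:

- $\theta^2\le\sigma$;
- $|\bar E_n'|\le\sigma$;
- the first $n$ observations contain no jump of level above $j$;
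- they contain exactly one jump of level $j$, and its value $V$ is positive.

For large $j$, uniformly in $n$,

$$
\mathrm P(H)\ge\frac{\sigma^{1/2}}2\,(1-2N^{-1/4})\,(1-2^{-j})\,2^{-j-1}(1-j^22^{-j})\ge\frac{2^{-j}\sigma^{1/2}}8 .
$$

Given $H$, we have $\bar Y_n=NV/n+R$, where $R\in[-\sigma,2\sigma]$ is independent of $V$. The conditional density of $NV/n$ is at least $1/(8j^2\sigma)$ on $[jN/n,\ jN/n+8\sigma]$. Since $\sigma^{-1/2}\ge4^j$,

$$
\mu_n\ge\frac{2^j}{64j^2}\,\mathrm{Leb}\quad\text{on }[\,jN/n+2\sigma,\ jN/n+7\sigma\,].\tag{16}
$$

*Step 3: the packet meets the data.* Fix $\theta_0\ne0$. Almost surely, $\bar X_n\to\theta_0^2$. By the Borel–Cantelli lemma, almost surely for all large $j$, the first $j^2N$ data points contain no jump of level $j$ or above, and their normal components are bounded by $N^{1/8}$. Their noise terms are then bounded by $2N^{1/8}$.

Put $g_n=\bar X_n-jN/n$. For large $j$, we have $g_N<0$ and $g_{j^2N}=\bar X_{j^2N}-1/j>3\sigma$. For $N\le n<j^2N$,

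$$
|g_{n+1}-g_n|\le\frac{4N^{1/8}+j}N\le5N^{-7/8}\le\sigma .
$$

Hence some $n_j\in[N,j^2N]$ satisfies $g_{n_j}\in[3\sigma,4\sigma]$. At this sample size, the interval in (16) contains $B(\bar X_{n_j},\sigma)$.

Finally, the measure $\mathrm P(|\theta|\ge\lambda,\ \theta^2\in\cdot)$ has density at most $1/\lambda$. Convolution with the law of $\bar E_n$ preserves this bound. As $\epsilon_{n_j}\le\sigma$, Lemma 1 gives

$$
\sup_{0<\epsilon\le\epsilon_{n_j}}\Pi_{\epsilon,n_j}\{\theta:|\theta|\ge\lambda\}\le\frac{64j^2}{\lambda\,2^j}\longrightarrow0 .\qquad\square
$$
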